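\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.4in,right=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb C}
\newcommand{\rH}{\mathrm H}
\newcommand{\gl}{\mathbf{GL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prob}[theo]{Problem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{corol}[theo]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{A short solution of Schr\"odinger's bridge problem\\ for quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Friedland deduced from Brouwer's fixed point theorem that every positive quantum channel has a scaling which is again a positive quantum channel and sends one prescribed positive definite density matrix to another. We prove this theorem by maximizing one explicit function on a product of two spheres and taking one derivative. The Schr\"odinger system of Georgiou and Pavon is solved by the same maximizer. As a supplement we show that the triangular scaling so obtained is unique for every pair of positive definite density matrices, and is the limit of a contracting iteration.
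\end{abstract}

\section{Introduction}
Schr\"odinger \cite{Sch31} asked how a random evolution should be corrected so that it agrees with distributions observed at two given times. For one step of a Markov chain this is a question on matrix scaling. One is given an $n\times n$ matrix $A$ with positive entries and positive probability vectors $\mathbf a,\mathbf b$. One wants positive diagonal matrices $D_1,D_2$ for which $D_1AD_2$ is column stochastic and sends $\mathbf a$ to $\mathbf b$. The case of uniform $\mathbf a,\mathbf b$ is Sinkhorn's theorem \cite{Sin64}. A classical way to find $D_1,D_2$ is to maximize
\begin{equation}\label{classical}
\frac{\prod_{i=1}^n x_i^{a_i}y_i^{b_i}}{\mathbf y^\top A\mathbf x}
\end{equation}
over nonzero nonnegative vectors $\mathbf x,\mathbf y$. See \cite{MO68,Sin74} and the survey \cite[\S3.2]{Ide16} for versions of this method.

The quantum problem is due to Georgiou and Pavon \cite{GP15}. We state it in the notation of \cite{Fri17}. Let $\rH_n,\rH_{n,+},\rH_{n,++}$ be the hermitian, the positive semi-definite and the positive definite matrices in $\C^{n\times n}$. A further subscript $1$ means trace one. A \emph{completely positive operator} is a map
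\begin{equation}\label{defcp}
Q(X)=\sum_{i=1}^k A_iXA_i^*,\qquad A_1,\ldots,A_k,X\in\C^{n\times n}.
\end{equation}
It is a \emph{quantum channel} if $\sum_i A_i^*A_i=I_n$, and it is \emph{positive} if $Q(X)\in\rH_{n,++}$ for each nonzero $X\in\rH_{n,+}$. The \emph{scalings} of $Q$ are the maps
\begin{equation}\label{defscal}
R(X)=SQ(TXT^*)S^*,\qquad S,T\in\gl(n,\C).
\end{equation}

\begin{prob}\label{bridge}
Given a positive quantum channel $Q$ and $\alpha,\beta\in\rH_{n,++,1}$, find a scaling $R$ of $Q$ which is a quantum channel and has $R(\alpha)=\beta$.
\end{prob}

The case $\alpha=\beta=\frac1nI_n$ was settled in \cite{Gur04,GP15}. The main theorem of Friedland \cite{Fri17} is that a solution always exists. His proof composes four maps into a nonlinear self-map $\Phi_{\alpha,\beta}$ of $\rH_{n,+,1}$, applies Brouwer's theorem, and turns the fixed point into a scaling by correcting it with scalars and a unitary matrix. Franks \cite{Fra18} later characterized the completely positive operators that can be scaled \emph{approximately} to given marginals. He uses triangular scalings and a capacity, together with a reduction to the uniform case and the analysis of an iterative algorithm. An extension to tensors, based on highest weight vectors, is in \cite{BFG18}. A related existence statement for the Petz recovery map is \cite[Theorem 4]{AS26}.

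In this paper we prove Friedland's theorem with no fixed point theorem, iteration or estimate. Beyond the spectral theorem we need two facts: a continuous function on a compact set has a maximum, and a derivative vanishes at an interior maximum.

The function that we maximize is \eqref{classical} with triangular matrices in place of vectors, and it is not new. The use of triangular matrices, weighted by powers of their diagonal entries, comes from \cite{Fra18,BFG18}; up to normalization, the reciprocal of our maximum is their capacity. Finding marginals by minimizing a norm on an orbit goes back to Kempf and Ness \cite{KN79}. For uniform marginals, where the weights are determinants, compactness arguments of this kind appear in \cite{Gur04,LMO06}. Our observation is that for positive $Q$ the function is continuous on all pairs of nonzero triangular matrices, singular or not. This gives an exact solution for all $\alpha,\beta$ directly, without any result of these papers.

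The paper is arranged as follows. In \S\ref{sec:prelim} we record two formulas for the dual of $Q$. In \S\ref{sec:exist} we solve Problem \ref{bridge} and deduce the case of the Georgiou--Pavon conjecture proved in \cite{Fri17}. In \S\ref{sec:uniq}, which is not needed for existence, we prove uniqueness of the triangular solution.

\section{Preliminary remarks on quantum channels}\label{sec:prelim}
The dual of the operator \eqref{defcp} is $Q'(Y)=\sum_i A_i^*YA_i$. As the trace is cyclic,
\begin{equation}\label{dual}
\tr Q(X)Y=\tr XQ'(Y).
\end{equation}
The scaling \eqref{defscal} has the form \eqref{defcp} with $SA_iT$ in place of $A_i$. Hence it is a quantum channel if and only if
\begin{equation}\label{chan}
T^*Q'(S^*S)T=I_n.
\end{equation}
Since $S$ and $T$ are invertible, each scaling of a positive $Q$ is positive.

\section{Existence of scaling}\label{sec:exist}
\begin{theo}\label{sym}
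Let $Q$ be a positive quantum channel and let $\alpha,\beta\in\rH_{n,++,1}$. Then there exist $U,V\in\gl(n,\C)$ such that
\begin{equation}\label{system}
U^*Q'(VV^*)U=\alpha,\qquad V^*Q(UU^*)V=\beta.
\end{equation}
If $\alpha$ and $\beta$ are diagonal then $U$ and $V$ can be chosen upper triangular.
\end{theo}

\begin{proof}
Multiplying $U$ and $V$ on the right by unitary matrices conjugates the left-hand sides of \eqref{system} by these matrices. So we may assume that $\alpha=\diag(\alpha_1,\ldots,\alpha_n)$ and $\beta=\diag(\beta_1,\ldots,\beta_n)$. For nonzero upper triangular matrices $U=[u_{ij}]$, $V=[v_{ij}]$ let
\begin{equation}\label{deff}
f(U,V)=\frac{\prod_{i=1}^n|u_{ii}|^{2\alpha_i}|v_{ii}|^{2\beta_i}}{\tr V^*Q(UU^*)V}.
\end{equation}
The denominator is positive, because $Q(UU^*)$ is positive definite and $V\neq0$. Thus $f$ is continuous. As $\tr\alpha=\tr\beta=1$, we have $f(sU,tV)=f(U,V)$ for $s,t>0$. Hence the maximum of $f$ on the compact set $\|U\|=\|V\|=1$ is a global maximum. Fix a maximizer $(U,V)$, and multiply $U$ by a positive number to make the denominator equal to $1$. Since $f(U,V)\ge f(I_n,I_n)>0$, no $u_{ii}$ or $v_{ii}$ is zero. So $U$ and $V$ are invertible.

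Let $C=U^*Q'(VV^*)U$. By \eqref{dual} the denominator in \eqref{deff} can also be written as $\tr U^*Q'(VV^*)U$; in particular $\tr C=1$. Write the hermitian matrix $\alpha-C$ as $H+H^*$ with $H=[h_{ij}]$ upper triangular. For real $t$ near $0$,
\begin{align*}
1\ge\frac{f(U(I_n+tH),V)}{f(U,V)}
&=\frac{\prod_{i=1}^n|1+th_{ii}|^{2\alpha_i}}{\tr\,(I_n+tH)^*C(I_n+tH)}\\
&=\frac{1+t\tr\alpha(H+H^*)+O(t^2)}{1+t\tr C(H+H^*)+O(t^2)}\\
&=1+t\tr\big((\alpha-C)^2\big)+O(t^2).
\end{align*}
Therefore $\tr\big((\alpha-C)^2\big)=0$, that is, $C=\alpha$. The same computation in the variable $V$, with $\beta$ and $V^*Q(UU^*)V$ in place of $\alpha$ and $C$, gives the second equality.
\end{proof}

\begin{theo}[Friedland]\label{main}
Let $Q$ be a positive quantum channel and let $\alpha,\beta\in\rH_{n,++,1}$. Then some scaling $R$ of $Q$ is a positive quantum channel with $R(\alpha)=\beta$.
\end{theo}

\begin{proof}
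Take $S=V^*$ and $T=U\alpha^{-1/2}$ in \eqref{defscal}. The first equality of \eqref{system} becomes \eqref{chan}, and the second becomes $R(\alpha)=\beta$.
\end{proof}

This completes the solution of Problem \ref{bridge}. The same $U,V$ solve the system in \cite[Conjecture 1]{GP15}, which we write as in \cite[Conjecture 4.3]{Fri17}.

\begin{corol}\label{GP}
Let $Q$ be a positive quantum channel and let $\rho_0,\rho_T\in\rH_{n,++,1}$. Then there exist $\phi_0,\phi_T,\hat\phi_0,\hat\phi_T\in\rH_{n,++}$ and $\chi_0,\chi_T\in\gl(n,\C)$ such that
\[
Q(\phi_T)=\phi_0,\quad Q'(\hat\phi_0)=\hat\phi_T,\quad
\phi_j=\chi_j^*\chi_j,\quad \rho_j=\chi_j\hat\phi_j\chi_j^*\quad(j=0,T).
\]
\end{corol}

\begin{proof}
Apply Theorem \ref{sym} with $\alpha=\rho_T$ and $\beta=\rho_0$. Put
\[
\chi_T=U^*,\quad \chi_0=\beta^{1/2}V^{-1},\quad \hat\phi_0=VV^*,\quad
\hat\phi_T=(U^*)^{-1}\alpha U^{-1},
\]
and $\phi_j=\chi_j^*\chi_j$. Then $\rho_j=\chi_j\hat\phi_j\chi_j^*$ by cancellation, and the first two equalities are \eqref{system}.
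\end{proof}

As in \cite[\S4]{Fri17}, the matrices $\chi_0,\chi_T$ are not asserted to be hermitian. That further clause of the conjecture is discussed in \cite{AS26}.

We add two comments on the proof of Theorem \ref{sym}. First, upper triangular matrices are the right domain for two reasons. Their diagonal entries multiply, which makes the numerator easy to differentiate. Also, every hermitian matrix is $H+H^*$ for one of them, so the derivative detects all of $\alpha-C$.

Second, complete positivity and preservation of the trace played no role. The proof applies to any linear map $Q:\rH_n\to\rH_m$ that sends $\rH_{n,+}\setminus\{0\}$ into $\rH_{m,++}$, with $Q'$ defined by \eqref{dual}. It also solves \eqref{system} for singular density matrices, if the factors with exponent zero are omitted from \eqref{deff}. Only the invertibility of $U,V$ is then lost.

\section{Uniqueness of triangular scaling}\label{sec:uniq}
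Friedland \cite[Theorem 5.1]{Fri17} showed that $\Phi_{\alpha,\beta}$ has a unique fixed point when $\alpha,\beta$ are close to $\frac1nI_n$. For triangular solutions no such closeness is needed. In this section we choose the orthonormal bases so that $\alpha,\beta\in\rH_{n,++,1}$ are diagonal with nonincreasing diagonal entries. Write $X\preceq Y$ if $Y-X\in\rH_{n,+}$, and let $Z_j$ be the leading $j\times j$ submatrix of a matrix $Z$. With $\alpha_{n+1}=0$ define
\[
\Delta_\alpha(Z)=\sum_{j=1}^n(\alpha_j-\alpha_{j+1})\,\big((Z_j)^{-1}\oplus0_{n-j}\big),\qquad Z\in\rH_{n,++},
\]
and define $\Delta_\beta$ in the same way. This is the gradient of the logarithm of the relative determinant in \cite[Definition 13]{Fra18}.

\begin{lemma}\label{delta}
Let $Z,W\in\rH_{n,++}$. Then $\Delta_\alpha(Z)\in\rH_{n,++}$, and the following hold.
\begin{enumerate}
\item If $U$ is upper triangular and $U^*ZU=\alpha$, then $UU^*=\Delta_\alpha(Z)$.
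\item If $sW\preceq Z\preceq tW$ with $s,t>0$, then $t^{-1}\Delta_\alpha(W)\preceq\Delta_\alpha(Z)\preceq s^{-1}\Delta_\alpha(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All coefficients $\alpha_j-\alpha_{j+1}$ are nonnegative, so $\alpha_nZ^{-1}\preceq\Delta_\alpha(Z)$.

\noindent\emph{1.} The matrix $T=U\alpha^{-1/2}$ is upper triangular and $T^*ZT=I_n$. Let $P^{(j)}=I_j\oplus0_{n-j}$. Then $TP^{(j)}=T_j\oplus0_{n-j}$. Hence $T_j^*Z_jT_j=I_j$ and $TP^{(j)}T^*=(Z_j)^{-1}\oplus0_{n-j}$. Substitute $\alpha=\sum_j(\alpha_j-\alpha_{j+1})P^{(j)}$ in $UU^*=T\alpha T^*$.

\noindent\emph{2.} Passing to a leading submatrix preserves the order, and inversion of positive definite matrices reverses it.
\end{proof}

Hilbert's projective metric on $\rH_{n,++}$ is
\[
\dist(X,Y)=\min\{\log(t/s):\ s,t>0,\ sY\preceq X\preceq tY\}.
\]
It vanishes exactly when $X$ and $Y$ are proportional. We use Birkhoff's theorem \cite{Bir57}: if a linear map $L$ sends $\rH_{n,++}$ into itself and the image has finite diameter $\delta$, then $\dist(L(X),L(Y))\le\tanh(\delta/4)\dist(X,Y)$ for all $X,Y\in\rH_{n,++}$. Its application to $Q$ and $Q'$ below follows \cite{GP15,Fri17}.

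\begin{theo}\label{unique}
Let $Q$ be a positive quantum channel. Let $a$ and $b$ be the minimum and the maximum of $\tr Q(X)Y$ over $X,Y\in\rH_{n,+,1}$, and let $\kappa=\frac{b-a}{b+a}$. Put $\Psi=\Delta_\alpha\circ Q'\circ\Delta_\beta\circ Q$. Then $\kappa<1$, and the following hold.
\begin{enumerate}
\item $\dist(\Psi(X),\Psi(Y))\le\kappa^2\dist(X,Y)$ for $X,Y\in\rH_{n,++}$.
\item The system \eqref{system} has a solution $(U,V)$ in upper triangular matrices with positive diagonal entries. The only other such solutions are $(tU,t^{-1}V)$, $t>0$.
\item $\dist(\Psi^{\circ m}(X),UU^*)\le\kappa^{2m}\dist(X,UU^*)$ for $X\in\rH_{n,++}$ and $m\ge1$.
\end{enumerate}
\end{theo}

\begin{proof}
Positivity of $Q$ and compactness give $a>0$, so $\kappa<1$.

\noindent\emph{1.} Let $L$ be $Q$ or $Q'$. Testing against rank one projections and using \eqref{dual}, we get $aI_n\preceq L(X)\preceq bI_n$ for $X\in\rH_{n,+,1}$. So $L(\rH_{n,++})$ has diameter at most $2\log(b/a)$, and $L$ contracts $\dist$ by the factor $\tanh(\frac12\log(b/a))=\kappa$. By part 2 of Lemma \ref{delta}, neither $\Delta_\alpha$ nor $\Delta_\beta$ increases $\dist$.

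\noindent\emph{2.} For existence, multiply the triangular $U,V$ of Theorem \ref{sym} on the right by suitable diagonal unitary matrices. By part 1 of Lemma \ref{delta}, each triangular solution satisfies
\[
VV^*=\Delta_\beta(Q(UU^*)),\qquad UU^*=\Delta_\alpha(Q'(VV^*)).
\]
So $\Psi(UU^*)=UU^*$. Let $(\tilde U,\tilde V)$ be a second triangular solution with positive diagonal entries. By the contraction just proved, $\tilde U\tilde U^*=t^2UU^*$ for some $t>0$, and then $\tilde V\tilde V^*=t^{-2}VV^*$. Thus $t^{-1}U^{-1}\tilde U$ and $tV^{-1}\tilde V$ are unitary and upper triangular with positive diagonal entries. Hence both equal $I_n$.

\noindent\emph{3.} Iterate part 1 with the fixed point $Y=UU^*$.
\end{proof}

One application of $\Psi$ is one round of the alternating triangular scaling in \cite{Fra18}. For $\alpha=\beta=\frac1nI_n$ the maps $\Psi$ and $\Phi_{\alpha,\beta}$ agree up to a scalar factor, but in general they differ. We have neither used nor reproved the statements of \cite{Fri17} on the auxiliary map $\Phi_{\alpha,\beta}$ for general $\alpha,\beta$. In particular, Theorem \ref{unique} does not answer Friedland's question whether its fixed point is always unique.

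\end{document}
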